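# Attention Holonomy for In-Context Learning under Gradual Feature Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The out-of-distribution (OOD) behavior of a softmax transformer can be probed by rotating its features. We ask what happens if the rotation is performed slowly, with fine-tuning switched on, until the features are back where they started. Does the model come back too? For noisy in-context regression with $K$ orthonormal features in $\mathbb R^d$, it does when $d=K$. When $d>K$, only its distance to the universally optimal model is conserved. Closed drifts realize the whole group $SO(d^2-K(K-1))$ on the parameters that the source loss cannot see, even if they stay arbitrarily close to the source. For $d\ge3K$ we also determine how far the features must travel. After a drift of length $\ell\gtrsim\log K$, the worst relative loss of source attention margin is $\Theta(\min\{\sqrt K\,\ell^{3/5},\sqrt d\})$, whereas one abrupt shift never reverses a margin. For large $d/K$, the shortest drift that teaches a typical unseen domain has length $\Theta((d/K)^{5/6})$.

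## 1 Introduction

In-context learning (ICL) of linear functions [1] is one of the few settings in which the training of softmax attention can be followed exactly [2]. Deng, Sow, Lin and Liang [3] use it to study feature shifts. They train on a feature set $V$, fine-tune on a shifted set $U$, and express OOD error and forgetting through the relative position of $V$ and $U$. In their synthetic experiments, $U$ is a rotation of $V$.

In that analysis the model jumps from $V$ to $U$. A model that is updated while its inputs change also sees the domains in between. We ask how much the route matters, and in particular whether a route that ends at $V$ leaves any trace. We work in the noisy model of [3, Appendix K], at any positive noise level.

We obtain three results.

1) **We determine the effect of all closed drifts.** If $d=K$, the route is irrelevant. If $d>K$, a slow drift can rotate the unobserved part of the attention matrix arbitrarily while the current loss stays optimal. This gives the exact set of reachable models.

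2) **We find sharp laws in the length of the drift.** Worst-case forgetting grows as $\ell^{3/5}$ and best-case transfer as $\ell^{6/5}$, until they saturate. The bounds match up to universal constants in $d$, $K$ and $\ell$.

3) **We show that the effect needs no adversary.** A Brownian drift teaches the model typical unseen domains without bringing it any closer to the universally optimal model. A steady rotation produces an aperiodic precession, which we solve in closed form.

## 2 Related Work

**Fine-tuning of attention.** The closest work is [3]. We use its model, its $\alpha$- and $\beta$-type weights, and its observation that their updates sum to zero. Forgetting after one fine-tuning phase has also been analyzed for linear attention [4] and for low-rank adaptation [5]. These analyses involve a single shift, so there is no route to vary.

**Continual linear regression.** Evron et al. [6] treat sequential training as a product of projections. They obtain nearly maximal forgetting from a chain of similar tasks that almost preserves the distance to the joint solution. Our conservation law is the continuous form of their idea. Their tasks may be arbitrary subspaces of parameter space. Here a task is a subspace of a $d^2$-dimensional space specified by fewer than $dK$ numbers, so it is not clear in advance what a drift can do, or how quickly.

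**Holonomy.** Transport by slowly moving projections goes back to Kato [7], and Simon [8] interpreted it as holonomy. Theorem 5.1 is an argument of this standard type. Generic holonomies are universal in quantum computation [9], and the same effect makes redundant robot arms non-repeatable [10]. Our proofs borrow two devices from control theory: separation of incommensurate frequencies, and steering by sinusoids [11]. In learning, Lie brackets have been used to compare domain orders [12], and [13] measures the holonomy of a fixed network along loops of inputs. To our knowledge, the holonomy group of attention training and the length exponents have not been determined before.

## 3 Preliminaries

**In-context regression.** Let $2\le K\le d$. A *domain* is a matrix $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$ with orthonormal columns. A prompt has $N$ inputs $x_i$, with each feature appearing $N/K$ times, and its query is a uniformly random feature. Labels are $y_i=\langle\omega,x_i\rangle+\xi_i$, where $\omega\sim\mathcal N(0,I)$ and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$.

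**Attention layer.** The model has a parameter $Q\in\mathbb R^{d\times d}$. It averages the labels with weights proportional to $\exp(x_i^\top Qx_{\rm query})$. For the query $u_k$, the attention over features is $p_k=\operatorname{softmax}(U^\top Qu_k)$.

Put $s=K\sigma^2/N$. Up to an additive constant, the population squared loss is $\frac1{2K}\sum_k(\|p_k-e_k\|^2+s\|p_k\|^2)$. Completing the square gives the excess loss

$$\mathcal L_U(Q)=\frac{1+s}{2K}\sum_k\|p_k-p_k^*\|^2,\qquad p_k^*=\frac{e_k+(s/K)\mathbf 1}{1+s}.\tag{1}$$

**Margins.** For $j\ne k$, the difference of the $\alpha$- and $\beta$-type weights of [3] is

$$m_{k,j}(Q;U)=(u_k-u_j)^\top Qu_k .$$

A negative margin means that a wrong feature receives more attention than the right one. By (1), $Q$ is optimal on $U$ exactly when every margin equals

$$a=\log(1+N/\sigma^2).$$

The only model that is optimal on every domain is $aI$. We therefore describe a model by its *error* $E=I-Q/a$.

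**Visible and hidden error.** Define

$$\bar u=U\mathbf 1/\sqrt K,\qquad P_U=UU^\top,\qquad \Pi_U=P_U-\bar u\bar u^\top,\qquad \mathcal P_UE=\Pi_UEP_U .$$

The map $\mathcal P_U$ is an orthogonal projection for the Frobenius inner product. A model is optimal on $U$ exactly when its error lies in the *hidden space* $\mathcal H_U=\ker\mathcal P_U$, which has dimension $d^2-K(K-1)$.

For matrices, $\|\cdot\|$ denotes the operator norm.

## 4 Gradual Drift and Fine-tuning

**Training.** We run gradient descent (GD) with a fixed step $0<\eta\le K/(2+2s)$. On a fixed domain it converges to the projection $(1-\mathcal P_U)E$ of the initial error (Lemma A.1). Training from zero on the source $V$ therefore gives

$$Q_0=a\Pi_V,\qquad E_0=I-\Pi_V,\qquad R:=\|E_0\|_F=\sqrt{d-K+1}.$$

**Abrupt shift.** Fine-tuning $Q_0$ to convergence on any $U$ gives the error $E_0-\Pi_UE_0P_U$. We have $\|\Pi_V\Pi_UE_0\|=\|\Pi_V(\Pi_U-\frac12I)E_0\|\le\frac12$, so every source margin then satisfies

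$$m_{k,j}(Q;V)\ge(1-1/\sqrt2)\,a>0.\tag{2}$$

**Gradual shift.** A *drift* is a continuous, piecewise smooth path of domains $U(t)$, $0\le t\le1$, with $U(0)=V$. It is a *loop* if $U(1)=V$. Its *length* is $\int\|\dot U\|\,dt$. Fine-tuning along a drift starts at $Q_0$ and has $T$ stages. Stage $i$ performs any positive number of GD steps on $U(i/T)$ and ends with error $E^{(i)}$.

## 5 Main Results

A path $E(t)$ is *transported* along a drift if

$$\mathcal P_{U(t)}E(t)=0\qquad\text{and}\qquad \mathcal P_{U(t)}\dot E(t)=\dot E(t).\tag{3}$$

Thus the model stays optimal and moves only in directions available to the gradient.

**Theorem 5.1.** *Conditions (3) define a linear isometry $\mathcal H_V\to\mathcal H_{U(1)}$. If $E(t)$ is the transport of $E_0$, then as $T\to\infty$,*

$$\max_i\|E^{(i)}-E(i/T)\|_F=O(1/T),$$

*and the excess loss on the current domain is $O(1/T^2)$ at every GD step. The constants depend on the drift and on $d,K,s,\eta$, but not on the numbers of steps per stage.*

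From now on, the model *produced* by a drift is the limit $Q=a(I-E(1))$.

### 5.1 Closed Drifts

**Theorem 5.2.**

1. *If $d=K$, every loop acts as the identity on $\mathcal H_V$, and every drift ending at $U$ produces $Q=a(I-\bar u\bar v^\top)$.*
2. *If $d>K$, then for every neighborhood of $V$, the transports along loops in that neighborhood form exactly the group $SO(\mathcal H_V)$.*

**Corollary 5.3.** *Let $d>K$. The drifts ending at $U$ produce exactly the models that are optimal on $U$ and satisfy $\|Q-aI\|_F=aR$. On a test domain $W$, the ratio $m_{k,j}(Q;W)/a$ ranges over exactly $[1-\Delta,1+\Delta]$, where*

$$\Delta=R\sqrt{2-\|\Pi_U(w_k-w_j)\|^2\,\|P_Uw_k\|^2}.$$

Three consequences are worth noting.

(1) *A tiny loop can teach every domain.* Some loop, arbitrarily close to $V$, sends $E_0$ to $-E_0$. It produces $Q=a(2I-\Pi_V)$. Since $\|Q-\frac32aI\|=\frac a2$, every margin on every domain is then at least $\frac{3-\sqrt2}2a>0.79a$. Both random-guessing regimes of [3, Corollary 5.2] disappear.

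(2) *A tiny loop can also mislead.* If $W\perp V$, another such loop makes a chosen margin on $W$ equal to $a(1-\sqrt2R)$. The current loss is optimal throughout both loops.

(3) *Similar endpoints do not ensure safety.* Suppose $U^\top V=\gamma I$, a case of [3, Assumption 5.4]. Some drift ending at $U$ reverses a source margin if and only if $2(1-\gamma^4)(d-K+1)>1$. By (2), a jump to $U$ never does.

### 5.2 Length of the Drift

A loop confined to a small neighborhood may be very long, so we now restrict its length. Let $W$ be a uniformly random domain. Taking suprema over drifts of length at most $\ell$, define the worst-case forgetting and the best-case transfer by

$$F(\ell)=\sup\,\max_{k\ne j}\Big(1-\frac{m_{k,j}(Q;V)}a\Big),\qquad G(\ell)=\sup\,\frac{\mathbb E_W[m_{1,2}(Q;W)-m_{1,2}(Q_0;W)]}a .$$

For every produced model, a margin on $W$ has standard deviation at most $3a/\sqrt d$ (Lemma A.4). Its mean therefore describes its typical value.

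**Theorem 5.4.** *There are universal constants $c,C>0$ such that the following hold for $d\ge3K$ and $\ell\ge C$. All implied constants are universal.*

1. *$G(\ell)=\Theta(\min\{K\ell^{6/5}/d,\,1\})$. Moreover, some loop of length at most $C(d/K)^{5/6}$ gives $\mathbb E_W\,m_{1,2}(Q;W)=a\,(1+O((K/d)^{1/6}))$.*
2. *If $\ell\ge C\log K$, then $F(\ell)=\Theta(\min\{\sqrt K\,\ell^{3/5},\sqrt d\})$.*
3. *$c\min\{e^{c\ell},\sqrt K\}\le F(\ell)\le\sqrt2\,e^{2\ell}$.*

Forgetting thus has three phases. It compounds exponentially up to order $\sqrt K$, follows a $3/5$ power law, and saturates at order $\sqrt d$.

For large $d/K$, a length of order $(d/K)^{5/6}$ is necessary and sufficient to reach half the optimal margin on a typical domain. This is polynomially shorter than a tour of $d/K$ mutually orthogonal domains.

The construction explains the exponent. Error cannot be destroyed, but it can be collected in one plane. Once an amount $\zeta$ is stored there, a figure-eight of radius $\rho$ changes the error in a fresh direction by order $\zeta\rho^3$. After $j$ directions have been cleared, $\zeta$ is of order $\sqrt j$. The next direction costs length of order $j^{-1/6}$, and $n$ directions cost order $n^{5/6}$.

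### 5.3 Random Drift

Let $U(t)=g_tV$, where $g_t$ is the Brownian motion on $SO(d)$ given by

$$dg=d^{-1/2}\,g\sum_{i<j}(e_ie_j^\top-e_je_i^\top)\circ dB_{ij},\qquad g_0=I.$$

Each feature decorrelates in time of order one. We read (3) in the Stratonovich sense, which is the Wong–Zakai limit of piecewise smooth drifts.

**Theorem 5.5.** *For every $t\ge0$ and an independent uniformly random domain $W$,*

$$\Big\|\frac{m_{k,j}(Q_t;W)}a-\Big(1-\frac{d-K+1}d\,e^{-(K-1)t/d}\Big)\Big\|_{L^2}\le\frac5{\sqrt d}.$$

For large $d$ and $t\gg d/K$, typical margins are nearly optimal, although $\|Q_t-aI\|_F$ has not decreased at all.

## 6 Case Study: A Steady Rotation

Let $V'$ be a domain orthogonal to $V$, and set $U(\theta)=V\cos\theta+V'\sin\theta$. A jump to $U(\theta)$ gives source margins $a(1+\sin^2\theta\cos^2\theta)$, which are never below $a$.

Now rotate slowly. Take an orthonormal basis $(x_i)$ of the range of $\Pi_V$. Use solution (5) of Appendix A, with $\zeta=1$ and $\phi=0$, in each plane $\operatorname{span}(x_i,V'V^\top x_i)$. Let $E$ be the identity on the orthogonal complement of these planes. This path satisfies (3), and it gives

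$$m_{k,j}(Q;V)=a\big[1-\sin^2\theta\cos(\sqrt2\theta)+\sqrt2\sin\theta\cos\theta\sin(\sqrt2\theta)\big].$$

At $\theta=3\pi/2$ the source margin is about $0.07a$, while a jump to the same domain leaves it at $a$.

After $n$ full turns the model is again optimal on $V$. Its margins on $V'$ are then $a(1-\cos(2\sqrt2\pi n))$, a sequence that is dense in $[0,2a]$ and never repeats. The hidden error precesses like a Foucault pendulum.

## 7 Conclusion

As soon as the embedding has one spare dimension, the endpoints of a gradual shift determine only the current optimality constraints and one norm. Everything else depends on the route, and its length limits forgetting and transfer through the exponents $3/5$ and $6/5$.

**Limitations:** We treat one layer, a merged key–query matrix, balanced prompts and population gradients. Positive noise is essential, since the noiseless loss has no finite minimizer. The laws concern the slow limit. They measure how far the features move, and do not bound the number of GD steps uniformly over drifts.

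## Appendix A. Supporting Lemmas

**Notation.** Decompose $\mathbb R^d=A\oplus\mathbb Rb\oplus Y$, where $A$ is the range of $\Pi_V$, $b=\bar v$, and $Y=\operatorname{span}(V)^\perp$. In any Euclidean space, $x\wedge y$ denotes the skew map $xy^\top-yx^\top$. Put $S_{xy}=(xy^\top+yx^\top)/\sqrt2$. The *compression* of $E$ to a subspace is its restriction to that subspace as a bilinear form.

**Lemma A.1.** *GD on $\mathcal L_U$ preserves $(1-\mathcal P_U)E$ and drives $\mathcal P_UE$ to zero. There are $\delta>0$ and $\kappa<1$, independent of $U$, such that one step multiplies $\|\mathcal P_UE\|_F$ by at most $\kappa$ whenever this norm is at most $\delta$.*

*Proof.* Fix $k$. Write $z=U^\top Qu_k$, $p=\operatorname{softmax}(z)$, $r=p-p_k^*$ and $f(z)=\frac12\|r\|^2$. Then

$$\partial_if=p_i(r_i-\langle p,r\rangle),$$

and these derivatives sum to zero. Hence $\nabla\mathcal L_U$ lies in the range of $\mathcal P_U$. The vector $z$ follows GD on $f$ with step $\eta'=\eta(1+s)/K\le\frac12$, and $\sum_iz_i$ is constant.

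Let $J=\operatorname{diag}(p)-pp^\top$, so that $0\preceq J\preceq\frac12I$. The second derivative of $f$ in a unit direction $h$ is

$$\|Jh\|^2+\sum_ir_ip_i\big((h_i-\langle p,h\rangle)^2-h^\top Jh\big),$$

which is at most $5/4$ in absolute value. The descent lemma gives $\nabla f\to0$.

At a limit point of $p$ with support $S$, the vector $r$ is therefore constant on $S$, with value $|S|^{-1}\sum_{j\notin S}(p_k^*)_j\ge0$. There are finitely many such points and the increments of $p$ vanish, so $p$ converges.

Suppose $S\ne[K]$. For each $j\notin S$, eventually $\partial_jf<0$, so $z_j$ is bounded below. For $i\in S$ we have $z_i-z_j\to\infty$. This contradicts the conservation of $\sum_iz_i$. Hence $p\to p_k^*$.

At the optimum, the GD map on $\mathbf 1^\perp$ has Jacobian $I-\eta'J^2$, of norm less than one. This gives the local contraction. ∎

**One moving vector.** Let $u(t)$ be a unit vector, and let $E$ be symmetric with $u(0)^\top Eu(0)=0$. Consider

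$$\dot E=-2(\dot u^\top Eu)\,uu^\top.\tag{4}$$

This linear equation preserves symmetry, the condition $u^\top Eu=0$, and $\|E\|_F$. If $u$ stays in a subspace, only the compression of $E$ to that subspace changes, and the compression itself obeys (4).

On the circle $u=x\cos\theta+z\sin\theta$, with $x,z$ orthonormal and $u'=du/d\theta$, the solutions in the plane are

$$E(\theta)=\zeta\big[\cos(\phi+\sqrt2\theta)\,u'u'^\top+\sin(\phi+\sqrt2\theta)\,S_{uu'}\big].\tag{5}$$

This follows from $(u'u'^\top)'=-\sqrt2S_{uu'}$ and $(S_{uu'})'=\sqrt2(u'u'^\top-uu^\top)$.

**Lemma A.2.** *Let $x_1,\dots,x_{K-1}$ be an orthonormal basis of $A$. For $i\le r\le K-1$, let $B_i=\mathbb Rx_i\oplus Y_i$, where the $Y_i\subset Y$ are mutually orthogonal. Let $E\in\mathcal H_V$ be symmetric, and suppose each $B_i$ is invariant under the compression of $E$ to $\operatorname{span}(V)+\sum_jB_j$. Given unit curves $x_i(t)\in B_i$ starting at $x_i$, the path*

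$$U(t)=V+\sum_{i\le r}(x_i(t)-x_i)x_i^\top V$$

*is a drift with $\|\dot U\|=\max_i\|\dot x_i\|$. Its transport applies (4) in each $B_i$ and changes nothing else.*

*Proof.* Set $x_i(t)=x_i$ for $i>r$. The vectors $x_i(t)$ and $b$ are orthonormal. So $U(t)$ is a domain, with $\bar u=b$ and $\Pi_U=\sum_ix_i(t)x_i(t)^\top$. The $\dot x_i$ are mutually orthogonal, which gives the speed.

The proposed $\dot E$ is a combination of the matrices $x_i(t)x_i(t)^\top$, so it lies in the range of $\mathcal P_U$. The entries $x_i(t)^\top Ex_i(t)$ remain zero by (4). The other entries of $\Pi_UEP_U$ are either unchanged or zero by the block structure. Thus (3) holds. ∎

**Lemma A.3.** *Let $\Lambda:\mathfrak{so}(n)\to\mathfrak{so}(\mathcal H)$ be linear, with $\dim\mathcal H>\max\{n,4\}$. Let $\mathfrak g$ be the Lie algebra of the closed group generated by all $e^{\Lambda(X)}$. Suppose that:*

- *(a) $\mathfrak g\supset\mathfrak{so}(\mathcal W_0)$ for some three-dimensional subspace $\mathcal W_0$;*
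- *(b) no proper subspace containing $\mathcal W_0$ is invariant under all $\Lambda(X)$.*

*Then the pairs $(X,\Lambda(X))$ generate the Lie algebra $\mathfrak{so}(n)\oplus\mathfrak{so}(\mathcal H)$.*

*Proof.* Choose $\mathcal W\supset\mathcal W_0$ maximal with $\mathfrak{so}(\mathcal W)\subset\mathfrak g$. If $\mathcal W\ne\mathcal H$, then (b) gives $Z\in\mathfrak g$ and a unit vector $w_1\in\mathcal W$ such that $Zw_1$ has a nonzero component $f$ in $\mathcal W^\perp$. Extend $w_1$ to an orthonormal triple $w_1,w_2,w_3$ in $\mathcal W$. We have

$$[Z,w_1\wedge w_2]=Zw_1\wedge w_2+w_1\wedge Zw_2 .$$

Subtracting an element of $\mathfrak{so}(\mathcal W)$ gives $f\wedge w_2+w_1\wedge f'\in\mathfrak g$ for some $f'\perp\mathcal W$. Bracketing with $w_3\wedge w_2$ gives $f\wedge w_3\in\mathfrak g$. Hence $\mathfrak{so}(\mathcal W\oplus\mathbb Rf)\subset\mathfrak g$, a contradiction. So $\mathfrak g=\mathfrak{so}(\mathcal H)$, which is simple.

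The algebra generated by the $\Lambda(X)$ is invariant under conjugation by each $e^{\Lambda(X)}$, and hence under the closed group. It is a nonzero ideal of $\mathfrak g$, so it equals $\mathfrak g$.

The algebra generated by the pairs therefore projects onto both summands. The kernel of its first projection is an ideal of $\mathfrak{so}(\mathcal H)$. It is nonzero because $\dim\mathcal H>n$, so it is all of $\mathfrak{so}(\mathcal H)$. ∎

**Lemma A.4.** *For uniformly random $W$, the ratio $m_{k,j}(Q;W)/a$ has mean $1-\operatorname{tr}E/d$ and standard deviation at most $3\|E\|_F/d$.*

*Proof.* The ratio equals $1-w_k^\top Ew_k+w_j^\top Ew_k$. By the standard spherical moments, $w_k^\top Ew_k$ has mean $\operatorname{tr}E/d$ and variance at most $2\|E\|_F^2/(d(d+2))$. The last term has mean zero and second moment at most $\|E\|_F^2/(d(d-1))$. ∎

We also use the **Chow–Rashevskii theorem** [14, Chapter 2]. Suppose smooth vector fields on a connected manifold, together with their iterated brackets, span every tangent space. Then any two points are joined by a piecewise smooth path tangent to the span of the fields, and the resulting path distance is continuous.

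## Appendix B. Proof of Theorem 5.1

Write $\mathcal P=\mathcal P_{U(t)}$. Differentiating the first condition in (3) and using the second gives

$$\dot E=-\dot{\mathcal P}E.\tag{6}$$

Conversely, we have $\dot{\mathcal P}=\dot{\mathcal P}\mathcal P+\mathcal P\dot{\mathcal P}$. A solution of (6) therefore satisfies $\frac d{dt}(\mathcal PE)=\dot{\mathcal P}\mathcal PE$, so $\mathcal PE$ stays zero. Then $\dot E=-\mathcal P\dot{\mathcal P}E$, and (3) holds. Since $E\perp\dot E$, transport is an isometry.

Let $L$ be the Lipschitz constant of $\mathcal P$. Put $\mathcal P_i=\mathcal P_{U(i/T)}$ and $\epsilon_i=\|\mathcal P_iE^{(i)}\|_F$. Take $T$ so large that $LR/((1-\kappa)T)\le\delta$. By Lemma A.1 and induction,

$$\|E^{(i)}\|_F\le R,\qquad \epsilon_{i+1}\le\kappa\Big(\epsilon_i+\frac{LR}T\Big),\qquad \epsilon_i+\frac{LR}T\le\frac{LR}{(1-\kappa)T}.$$

The visible error is thus $O(1/T)$ at every step, which gives the loss bound.

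The hidden parts $H_i=(1-\mathcal P_i)E^{(i)}$ satisfy

$$H_{i+1}=(1-\mathcal P_{i+1})H_i+(1-\mathcal P_{i+1})\mathcal P_iE^{(i)}.$$

The last term has norm at most $L\epsilon_i/T=O(T^{-2})$. Similarly,

$$E\big(\tfrac{i+1}T\big)=(1-\mathcal P_{i+1})E\big(\tfrac iT\big)+\int_{i/T}^{(i+1)/T}(1-\mathcal P_{i+1})\mathcal P\dot E\,dt,$$

and the integral is $O(T^{-2})$. Projections are contractions, so $\|H_i-E(i/T)\|_F=O(i/T^2)$. Adding $\epsilon_i$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.2 and Corollary 5.3

If $d=K$, then $P_U=I$ and $\mathcal H_U=\{\bar uz^\top:z\in\mathbb R^d\}$. For fixed $z$, the path $\bar u(t)z^\top$ satisfies (3). Since $E_0=\bar v\bar v^\top$, part 1 follows. Now let $d>K$.

**Moving frame.** Write $U(t)=g(t)V$, with $g(t)\in SO(d)$, $g(0)=I$ and $\dot g=gX(t)$. Then $\tilde E=g^\top Eg$ lies in $\mathcal H_V$, while $g^\top\dot Eg$ is orthogonal to $\mathcal H_V$. Hence

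$$\dot{\tilde E}=-\Lambda(X)\tilde E,\qquad \Lambda(X)=(1-\mathcal P_V)[X,\,\cdot\,]\in\mathfrak{so}(\mathcal H_V).\tag{7}$$

So $\tilde E(t)=h(t)^{-1}E(0)$, where $\dot h=h\Lambda(X)$ and $h(0)=I$. For a loop, $g(1)$ lies in the connected group $SO(Y)$. Its transport therefore lies in $SO(\mathcal H_V)$.

For the converse we apply Lemma A.3. The dimension condition holds because $\dim\mathcal H_V\ge3d-2$. The projection in (7) deletes the entries with row in $A$ and column in $A\oplus\mathbb Rb$.

**Condition (a).** Take unit vectors $x\in A$ and $y\in Y$, and complete them to an orthonormal basis adapted to $A\oplus\mathbb Rb\oplus Y$. The map $\Lambda(x\wedge y)$ acts as follows.

- It sends $yy^\top$ to $\sqrt2S_{xy}$ and $S_{xy}$ to $-\sqrt2yy^\top$, and it kills $xy^\top-yx^\top$.
- For another basis vector $e$, consider each of the pairs $(xe^\top,ye^\top)$ and $(ex^\top,ey^\top)$. If both members lie in $\mathcal H_V$, it rotates the pair at unit speed. Otherwise it kills the surviving member.
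- It kills all other matrix units in $\mathcal H_V$.

Thus $e^{2\pi\Lambda(x\wedge y)}$ rotates the single plane $\operatorname{span}(yy^\top,S_{xy})$ by $2\sqrt2\pi$ and fixes its complement. Its powers are dense in the rotations of that plane, so $yy^\top\wedge S_{xy}\in\mathfrak g$.

Next, $\Lambda(b\wedge x)$ kills $yy^\top$ and sends $S_{xy}$ to $S_{by}$. A bracket gives $yy^\top\wedge S_{by}\in\mathfrak g$. Hence (a) holds with $\mathcal W_0=\operatorname{span}(yy^\top,S_{xy},S_{by})$.

**Condition (b).** An invariant subspace containing $\mathcal W_0$ contains $\Lambda(b\wedge y)S_{by}=\sqrt2(bb^\top-yy^\top)$, and hence $bb^\top$. For arbitrary unit vectors $x\in A$ and $y,y'\in Y$, the maps $\Lambda$ give, up to signs,

$$bb^\top\xrightarrow{x\wedge b}bx^\top\xrightarrow{x\wedge y}by^\top\xrightarrow{x\wedge b}xy^\top\xrightarrow{x\wedge y'}y'y^\top,$$

$$bb^\top\xrightarrow{y\wedge b}yb^\top+by^\top,\qquad yb^\top\xrightarrow{x\wedge b}yx^\top .$$

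These matrices span $\mathcal H_V$.

**Conclusion.** By Lemma A.3, the left-invariant fields $(gX,h\Lambda(X))$ are bracket generating on $SO(d)\times SO(\mathcal H_V)$. Let $\mathcal O$ be any connected open neighborhood of $I$ in $SO(d)$. The Chow–Rashevskii theorem on $\mathcal O\times SO(\mathcal H_V)$ joins $(I,I)$ to $(I,h)$ for every $h$. The corresponding loop has transport $h^{-1}$, which proves part 2.

For the corollary, the space of domains is connected when $d>K$. Following an arbitrary loop by one fixed drift to $U$ reaches the whole sphere of radius $R$ in $\mathcal H_U$. No other point is reachable, since transport is an isometry. Finally,

$$m_{k,j}(Q;W)/a=1-\langle E,(w_k-w_j)w_k^\top\rangle,$$

and the projection of $(w_k-w_j)w_k^\top$ onto $\mathcal H_U$ has norm $\Delta/R$. ∎

## Appendix D. Proof of Theorem 5.4

Put $Z=Q/a=I-E$. Conservation of $\|E\|_F$ reads

$$\|Z\|_F^2=2\operatorname{tr}Z-(K-1).\tag{8}$$

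By Lemma A.4, the transfer achieved by a drift is therefore

$$\frac{\|Z(1)\|_F^2-(K-1)}{2d}.\tag{9}$$

### D.1 Upper Bounds

Abbreviate $P=P_{U(t)}$ and $\Pi=\Pi_{U(t)}$. By (3) and (6),

$$\dot E=-\Pi\dot\Pi EP-\Pi E\dot PP .$$

We have $\dot PP=(I-P)\dot UU^\top$, so $\|\dot PP\|\le\|\dot U\|$. The same calculation, with $U$ restricted to $\mathbf 1^\perp$, gives $\|\Pi\dot\Pi\|\le\|\dot U\|$. Hence $\|\dot E\|\le2\|\dot U\|\,\|E\|$. Grönwall's inequality yields $F(\ell)\le\sqrt2e^{2\ell}$.

Let $\Phi=\max_t\|Z(t)\|_F$, so that $\Phi\ge\sqrt{K/2}$. The same formula gives

$$\|\dot Z\|_F\le2\|\dot U\|(\sqrt K+\Phi)\le5\Phi\|\dot U\|.$$

Cut the drift into $n$ arcs of length at most $\ell/n$. Let $M$ be the projection onto the span of their starting domains. Then

$$\operatorname{rank}M\le nK,\qquad (I-M)Z(0)=0,\qquad \|(I-M)U(t)\|\le\ell/n .$$

Since $\dot Z=P\dot ZP$,

$$|\operatorname{tr}((I-M)\dot Z)|=|\langle P(I-M)P,\dot Z\rangle|\le\sqrt K(\ell/n)^2\|\dot Z\|_F .$$

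Also $\operatorname{tr}(MZ)\le\sqrt{nK}\,\Phi$. Integrating and using (8), we obtain

$$\Phi^2\le2\sqrt{nK}\,\Phi+10\sqrt K\,\ell^3n^{-2}\,\Phi .$$

For $\ell\ge1$, the choice $n=\lceil\ell^{6/5}\rceil$ gives $\Phi\le13\sqrt K\,\ell^{3/5}$. Moreover $\Phi\le\sqrt d+R\le2\sqrt d$. The forgetting is at most $1+\sqrt2\Phi$, and by (9) the transfer is at most $\Phi^2/(2d)$. This proves all the upper bounds.

### D.2 Collecting the Error

The next three lemmas concern equation (4). All constants are universal.

**Lemma D.1.** *Let $x,y,z$ be an orthonormal basis of $\mathbb R^3$. Let $\mathcal H$ be the five-dimensional space of symmetric matrices with $x^\top Ex=0$. Every element of $SO(\mathcal H)$ is realized by a loop at $x$ of length at most a constant $L_0$.*

*Proof.* In the moving frame, (7) holds with the projection that deletes the $xx$ entry. The map $\Lambda(x\wedge y)$ rotates $(yy^\top,S_{xy})$ at speed $\sqrt2$, rotates $(S_{xz},S_{yz})$ at speed $1$, and kills $zz^\top$. As in Appendix C, the first plane rotation belongs to $\mathfrak g$, and by subtraction so does the second.

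Exchanging $y$ and $z$, we obtain the rotations of all consecutive pairs in the basis

$$yy^\top,\quad S_{xy},\quad S_{yz},\quad S_{xz},\quad zz^\top .$$

These generate $\mathfrak{so}(5)$, so Lemma A.3 applies. By Chow–Rashevskii, the path distance on the compact group $SO(3)\times SO(5)$ is finite and continuous, hence bounded. ∎

**Lemma D.2.** *There is a constant $\zeta_0\ge1$ such that the following holds for $\zeta\ge\zeta_0$. In $\mathbb R^3$, start from $u=x$ and $E=\zeta S_{xz}+yy^\top$. Some curve of length $O(\zeta^{-1/3})$ ends at a vector $x'$, with*

- *$\|Ey\|=O(\zeta^{-1/3})$;*
- *the compression of $E$ to $\operatorname{span}(x,z)$ equal to $\zeta'S_{x'z'}$, where $(x',z')$ is an orthonormal basis of that plane and $\zeta'\ge\sqrt{\zeta^2+1/2}$.*

*Proof.* For $0\le t\le2\pi$, follow the figure-eight $u=\psi/\|\psi\|$, where

$$\psi=x+pz+qy,\qquad p=-\rho\sin2t,\qquad q=\rho\sin t .$$

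It has length $O(\rho)$. Equation (4) becomes

$$\dot E=-\nu\,\psi\psi^\top,\qquad \nu=2\dot\psi^\top E\psi/\|\psi\|^4 .$$

First take $E(0)=S_{xz}$. Norm conservation gives $\nu=O(\rho)$. Since $\dot\psi(t)^\top\psi(t')=O(\rho^2)$ for all $t,t'$, we have $\dot\psi^\top(E(t)-E(0))\psi=O(\rho^3)$. Also $\dot\psi^\top S_{xz}\psi=\dot p/\sqrt2$ and $\|\psi\|^2=1+O(\rho^2)$. Hence $\nu=\sqrt2\,\dot p+O(\rho^3)$, and

$$E(2\pi)y=-\sqrt2\int_0^{2\pi}\dot p\,q\,(x+pz+qy)\,dt+O(\rho^4)=-\sqrt2\pi\rho^3y+O(\rho^4).$$

The $x$ and $z$ integrals vanish because the shift $t\mapsto t+\pi$ fixes $p$ and negates $q$.

The solution started at $yy^\top$ changes by $O(\rho)$. Choose $\rho=(\sqrt2\pi\zeta)^{-1/3}$. By linearity, the solution started at $\zeta S_{xz}+yy^\top$ ends with

$$Ey=O(\zeta\rho^4+\rho)=O(\rho).$$

Its compression to $\operatorname{span}(x,z)$ has zero $xx$ entry and lies within $O(\zeta\rho)$ of $\zeta S_{xz}$. It therefore equals $\zeta'(\cos\phi\,zz^\top+\sin\phi\,S_{xz})$, with $\zeta'>0$ and $\phi=\pi/2+O(\rho)$. For large $\zeta_0$, norm conservation gives

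$$\zeta'^2\ge\zeta^2+1-2\|Ey\|^2\ge\zeta^2+\tfrac12 .$$

Finally, move along the circle in $\operatorname{span}(x,z)$ by the angle $(\pi/2-\phi)/\sqrt2=O(\rho)$. By (5), this gives the required form, and it does not change $Ey$. ∎

**Lemma D.3.** *Let $x,y_1,\dots,y_n$ be orthonormal, with $n\ge2$, and let $E=\sum_jy_jy_j^\top$. There is a loop at $x$ in their span, of length $O(n^{5/6})$, after which:*

- *the compression of $E$ to $\Sigma=\operatorname{span}(x,y_1)$ is $-\lambda y_1y_1^\top$, with $\sqrt{n/2}\le\lambda\le\sqrt n$;*
- *$|\operatorname{tr}E|=O(n^{5/6})$.*

*Proof.* We maintain the following conditions after step $j$.

- The current vector $u$ lies in $\Sigma$. The compression to $\Sigma$ is $\zeta_jS_{uz}$, where $(u,z)$ is an orthonormal basis of $\Sigma$ and $\zeta_j\ge\sqrt{j/2}$.
- For $i>j$, we have $Ey_i=y_i$.
- For $2\le i\le j$, we have $|y_i^\top Ey_i|=O(i^{-1/6})$.

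For $j=1$, use (5) with $\theta=\pi/(2\sqrt2)$. Step $j\ge2$ takes place in $\Sigma\oplus\mathbb Ry_j$. If $\zeta_{j-1}<\zeta_0$, use Lemma D.1 to send $\zeta_{j-1}S_{uz}+y_jy_j^\top$ to $(\zeta_{j-1}^2+1)^{1/2}S_{uz}$. This case occurs at most $2\zeta_0^2$ times. Otherwise use Lemma D.2, at length $O(j^{-1/6})$. Both moves preserve the conditions, and their total length is $O(n^{5/6})$.

Return to $x$ along the circle in $\Sigma$. Then apply Lemma D.1 in $\Sigma\oplus\mathbb Ry_2$, rotating only the coordinates $y_1y_1^\top$ and $S_{xy_1}$, to make the compression equal to $-\zeta_ny_1y_1^\top$. Norm conservation gives $\zeta_n\le\sqrt n$. Summing the diagonal entries gives the trace bound. ∎

### D.3 Lower Bounds

Let $r=K-1$ and $n_*=\lfloor(d-K)/r\rfloor$. Then $n_*\ge2$ and $n_*=\Theta(d/K)$. Choose an orthonormal basis $(x_i)$ of $A$ with $x_1=(v_1-v_2)/\sqrt2$.

For $2\le n\le n_*$, give each $x_i$ its own $n$ orthonormal directions in $Y$. By Lemma A.2, we can run Lemma D.3 in all $r$ blocks simultaneously. The result is a loop of length $O(n^{5/6})$. Let $z_i$ be the first direction of block $i$. The compression of $E$ to $\operatorname{span}(V)\oplus\operatorname{span}(z_1,\dots,z_r)$ is now

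$$bb^\top-\lambda\sum_iz_iz_i^\top,\qquad \lambda\ge\sqrt{n/2}.\tag{10}$$

**Transfer.** The matrix $Z$ has diagonal entries $1$ at each $x_i$ and $1+\lambda$ at each $z_i$. By (9), the transfer is at least $rn/(4d)$. Taking $n=\min\{n_*,\lfloor c\ell^{6/5}\rfloor\}$ proves the lower bound on $G$.

For $n=n_*$, at most $r$ directions lie outside the blocks, including $b$. Thus

$$|\operatorname{tr}E|/d=O(rn_*^{5/6}/d)=O((K/d)^{1/6}),$$

and Lemma A.4 completes part 1.

**Forgetting.** Choose an integer $J\ge0$ with $2^J\le r$, and call $2^J$ of the $z_i$ active. In each round, pair the active directions and assign a different $x_i$ to each pair. Lemmas D.1 and A.2 perform, simultaneously for all pairs and at length at most $L_0$, the change

$$-\mu(zz^\top+z'z'^\top)\ \longmapsto\ -\sqrt2\,\mu\,zz^\top .$$

The compression in (10) stays diagonal, so the rounds can be repeated. After $J$ rounds, one direction $z$ carries the entry $-\mu$, where $\mu=2^{J/2}\lambda$.

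Now turn $x_1$ into $z$ along a quarter circle. By (5), with $\phi=\pi$ and $\theta=\pi/2$,

$$x_1^\top Ex_1=-\mu\cos(\pi/\sqrt2)\ge\mu/2 .$$

The entries between $x_1$ and the rest of $\operatorname{span}(V)$ remain zero. Therefore

$$1-\frac{m_{1,2}(Q;V)}a=\sqrt2\,x_1^\top Ev_1=x_1^\top Ex_1\ge\sqrt{2^Jn/8}.$$

The total length is $O(n^{5/6}+J)$.

For part 2, take $J=\lfloor\log_2r\rfloor$ and $n=\min\{n_*,\lfloor c\ell^{6/5}\rfloor\}$. For part 3, take $n=2$ and $J=\min\{\lfloor c\ell\rfloor,\lfloor\log_2r\rfloor\}$. ∎

## Appendix E. Proof of Theorem 5.5

The law of $g_t$ does not depend on the choice of orthonormal basis, so take one adapted to $A\oplus\mathbb Rb\oplus Y$. With $\Lambda_{ij}=\Lambda(e_i\wedge e_j)$, equation (7) becomes

$$d\tilde E=-d^{-1/2}\sum_{i<j}\Lambda_{ij}\tilde E\circ dB_{ij}.$$

The maps $\Lambda_{ij}$ are skew, so $\|\tilde E\|_F=R$. Put $\tau=\operatorname{tr}E=\langle\tilde E,E_0\rangle$.

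For basis vectors $x\in A$ and $y\in Y$,

$$\Lambda(x\wedge y)E_0=\sqrt2S_{xy},\qquad \Lambda(x\wedge y)^2E_0=-2yy^\top,$$

$$\Lambda(x\wedge b)E_0=bx^\top,\qquad \Lambda(x\wedge b)^2E_0=-bb^\top .$$

All other $\Lambda_{ij}$ kill $E_0$. Hence $\sum_{i<j}\Lambda_{ij}^2E_0=-(K-1)(2E_0-bb^\top)$. With $\mu=(K-1)/d$, Itô's formula gives

$$d\tau=-\mu\big(\tau-\tfrac12b^\top\tilde Eb\big)\,dt+d\mathcal M$$

for a martingale $\mathcal M$. The matrices $\Lambda_{ij}E_0$ are mutually orthogonal, with squared norm at most $2$. So the quadratic variation of $\mathcal M$ grows at rate at most $2R^2/d$.

Since $\tau_0=R^2$ and $|b^\top\tilde Eb|\le R$, variation of constants yields

$$\|\tau_t-R^2e^{-\mu t}\|_{L^2}\le\frac R2+\frac R{\sqrt{K-1}}\le\frac{3R}2 .$$

Combining this with Lemma A.4 and $R\le\sqrt d$ proves the theorem. ∎
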